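# EXACT RATES OF ESTIMATION FOR THE ROUNDED INTEGER-VALUED AUTOREGRESSIVE (RINAR(p)) PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least squares estimator of the **RINAR(p)** model is known to be strongly consistent when one autoregressive coefficient is irrational. We determine its rate of convergence at typical parameters, for every order $p$ and on the whole stability region, and we prove that no estimator has a better rate. One formula covers light tails, heavy tails and infinite variance. With Poisson-type innovations the error is of order $(\log\log n/\log n)^{p+1}$ for the coefficients and $(\log\log n/\log n)^{p}$ for the intercept. With probabilities decaying like $|k|^{-s}$, $s>2$, the orders are $n^{-2/s}$ and $n^{-1/s}(\log n)^{1-p}$. For two-sided light tails we also obtain the limit law: the rescaled set of minimizers converges to a polytope defined by a random affine lattice.

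**AMS classification code:** Primary 62M10, secondary 62F12, 11K60.

# 1 Introduction.

The **INAR** models of Al-Osh & Alzaid [1] (1987) keep an autoregression in the integers by binomial thinning. Kachour & Yao [7] (2009) used rounding instead, which allows negative values and negative correlations. Kachour [5] (2009) extended their model to the **RINAR(p)** process

$$X_t=\Big\langle \sum_{j=1}^p\alpha_jX_{t-j}+\lambda\Big\rangle+\varepsilon_t,\qquad t\ge1. \tag{1}$$

Here $\langle\cdot\rangle$ is the nearest integer, with ties rounded away from zero, and the $\varepsilon_t$ are i.i.d., integer-valued, integrable and centred.

The main theorem of [5] assumes irreducibility, a finite variance, $\sum|\alpha_j|<1$ and a compact parameter space. It states that least squares is strongly consistent if some $\alpha_j$ is irrational. A companion theorem treats rational coefficients, for which $\lambda$ is identified only up to an interval. Later work changed the model. Kachour [6] (2014) moved the intercept into the innovation, while Liu & Yuan [9] (2013) and Weiß & Zhu [12] (2024) randomized the rounding. We know of no earlier rate of convergence, lower bound or limit law for estimation in (1).

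We obtain all three. The mechanism is that a state $x\in\mathbb Z^p$, however often it is visited, reveals only the integer $\langle\alpha\cdot x+\lambda\rangle$. The precision is therefore set by the number and the size of the *distinct* states visited. For the innovations simulated in [5], the best possible rate is logarithmic.

Several of our tools come from elsewhere. The parameters compatible with a digitized line or plane are studied in digital geometry; see Dorst & Smeulders [4] (1984) and Coeurjolly et al. [3] (2005). Pairwise independence of the phases $\alpha\cdot x+\lambda$ is a classical device of metric Diophantine approximation [2, Chapter VII]. Marklof [10] (2000) described the fine statistics of a random linear form modulo one by random lattices. The decomposition of a parameter space into shells is standard [11]. The additional difficulties here are that the visited states depend on the parameter, and that the most informative ones are seen only a few times, through noise.

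Section 2 records the ergodic properties we need. Section 3 states the results: consistency under weaker hypotheses than in [5], the exact rate (Theorem 2, the main result), and the limit law. Section 4 gives examples, and Section 5 contains the proofs.

## 1.1 Some notations

Let $\mathbb N=\{0,1,\dots\}$, let $|\cdot|$ be the maximum norm, and let $(e_j)$ be the canonical basis. We write $u\asymp v$ when $u/v$ lies between two positive constants.

The actual parameter is $\theta=(\alpha,\lambda)\in\mathbb R^{p+1}$. Put $f(x;\theta)=\langle\alpha\cdot x+\lambda\rangle$ and $Y_t=(X_t,\dots,X_{t-p+1})'$. The initial state $Y_0$ is fixed, and $\mathbb P_\theta$ is the law of the Markov chain $(Y_t)$. For $h=(h_\alpha,h_\lambda)\in\mathbb R^p\times\mathbb R$, set

$$\ell_h(x)=h_\alpha\cdot x+h_\lambda,\qquad \Delta_h(x)=f(x;\theta+h)-f(x;\theta).$$

Thus $\Delta_h(x)$ is an integer and $|\Delta_h-\ell_h|\le1$.

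Let $M$ be the companion matrix, $Mx=(\alpha\cdot x,x_1,\dots,x_{p-1})'$. The stability region $\mathcal S$ is the open set of $\theta$ for which $M$ has spectral radius less than 1. It contains $\{\sum|\alpha_j|<1\}$, strictly if $p\ge2$.

# 2 Ergodicity and stationarity of the RINAR(p) process.

**Assumption [T].** There are $s>2$, $\beta\ge1$ and $g:[0,\infty)\to(0,1]$, with $g(0)=1$ and $(1+u)^sg(u)$ non-increasing, such that for integers $k$

$$\mathbb P(\varepsilon_1=k)\le\beta\, g(|k|)\quad(k\in\mathbb Z),\qquad \mathbb P(\varepsilon_1=k)\ge\beta^{-1}g(\beta k)\quad(k\ge\beta).$$

The left tail may be lighter than the right one, or absent. The opposite situation reduces to this one on replacing $X_t$ by $-X_t$.

**Proposition 1.** *Let $\theta\in\mathcal S$. Suppose that $(Y_t)$ is irreducible on $\mathbb Z^p$, or that [T] holds. Then:*

1. *The chain has exactly one recurrent class $\mathcal C$, which it enters almost surely. This class is positive recurrent, and its invariant law $\mu$ has a finite first moment.*
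2. *$\mathcal C$ contains a set $x^0+\mathbb Nb_1+\dots+\mathbb Nb_p$, where $(b_i)$ is a basis of $\mathbb Z^p$.*

The first assertion is of a known type; compare [12, Theorem 3.2.1].

# 3 Estimation of parameters

Define

$$\varphi_n(\vartheta)=\frac1n\sum_{t=1}^n\big(X_t-f(Y_{t-1};\vartheta)\big)^2,\qquad \mathcal L_n=\{\vartheta\in\mathbb R^{p+1}:\varphi_n(\vartheta)\le\varphi_n(\theta)\}.$$

Since $n\varphi_n$ takes values in $\mathbb N$, it attains its minimum on every non-empty set. Every least squares estimator, over any parameter space containing $\theta$, belongs to $\mathcal L_n$. Our upper bounds hold for the whole of $\mathcal L_n$.

## 3.1 Strong consistency of the least squares estimator

**Theorem 1.** *Under the hypotheses of Proposition 1, let*

$$I_0=\{\lambda':\langle\alpha\cdot x+\lambda'\rangle=\langle\alpha\cdot x+\lambda\rangle\ \text{ for all }x\in\mathcal C\}.$$

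*Then $\sup_{\vartheta\in\mathcal L_n}\operatorname{dist}(\vartheta,\{\alpha\}\times I_0)\to0$, $\mathbb P_\theta$-a.s. If some $\alpha_j$ is irrational, then $I_0=\{\lambda\}$. Otherwise $I_0$ is an interval of length at most $1/d$, where $d$ is the least common denominator of the $\alpha_j$.*

Compared with [5], the compactness and the second moment are removed, and all of $\mathcal S$ is allowed.

## 3.2 Exact rate of convergence of the least squares estimator

Assume [T]. For $m\ge1$ and $a\in\{0,1\}$, put

$$\bar g(k)=\prod_{i=1}^pg(k_i),\qquad H(m)=\{k\in\mathbb N^p:\bar g(k)\ge1/m\},\qquad V_a(m)=\sum_{k\in H(m)}(1+|k|)^a .$$

Roughly, $H(n)$ lists the blocks of $p$ innovations that one expects to meet in $n$ steps. Both $V_0$ and $V_1$ increase to infinity. Set

$$\|h\|_m=V_1(m)|h_\alpha|+V_0(m)|h_\lambda|,\qquad \mathcal E_n=\sup_{\vartheta\in\mathcal L_n}\|\vartheta-\theta\|_n .$$

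**Theorem 2.** *Assume [T]. Let $0<\delta<1-2/s$ and let $\mathcal K\subset\mathcal S$ be compact. There is a constant $C$ such that the following hold.*

1. *For all $z\ge1$,*
$$\limsup_{n\to\infty}\int_{\mathcal K}\mathbb P_\theta(\mathcal E_n>z)\,d\theta\le Cz^{-\delta/2}.$$
2. *For Lebesgue-almost every $\theta\in\mathcal S$, we have $\mathcal E_n=O\big((\log V_1(n))^{4/\delta}\big)$, $\mathbb P_\theta$-a.s.*
3. *For all $n\ge1$, $\eta>0$, $j\le p$ and every real statistic $\xi_n=\xi_n(X_1,\dots,X_n)$,*
$$\int_{\mathcal K}\mathbb P_\theta\big(V_1(n)|\xi_n-\alpha_j|\le\eta\big)d\theta\le C\sqrt\eta,\qquad \int_{\mathcal K}\mathbb P_\theta\big(V_0(n)|\xi_n-\lambda|\le\eta\big)d\theta\le C\sqrt\eta .$$

By assertions 1 and 3, the least squares error is of exact order $1/V_1(n)$ for each $\alpha_j$ and $1/V_0(n)$ for $\lambda$, with no logarithmic gap. Least squares does not use the innovation law, whereas $\xi_n$ may.

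The restriction to typical parameters is necessary. The upper bound fails wherever $I_0$ has positive length, and a constant statistic defeats the lower bound at any single $\theta$.

## 3.3 Limit law of the least squares estimator

**Assumption [R].** The law of $\varepsilon_1$ charges every integer, and $-\log\mathbb P(\varepsilon_1=k)\sim\psi(|k|)$ as $|k|\to\infty$. Here $\psi$ is non-decreasing, $\psi(0)=0$, and $\psi$ is regularly varying with index $\gamma\in[1,\infty)$.

Choose $R_n$ with $\psi(R_n)\sim\log n$. The vectors $M^je_1$, $0\le j<p$, form a basis, so

$$B_\alpha=\Big\{\sum_{j\ge0}u_jM^je_1:\ \sum_j|u_j|^\gamma\le1\Big\}$$

is a symmetric convex body. It depends continuously on $\alpha$.

An affine lattice is a translate of a lattice of covolume one in $\mathbb R^p\times\mathbb R$. It is *Haar distributed* if the lattice has the $SL_{p+1}(\mathbb R)$-invariant probability law and the translation is uniform on the corresponding torus. For an affine lattice $\Lambda$, let

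$$\Pi(\alpha,\Lambda)=\{h:\ z\,(z+\ell_h(x))\ge0\ \text{ for all }(x,z)\in\Lambda\text{ with }x\in B_\alpha\}.$$

**Theorem 3.** *Assume [R]. Draw $\theta$ from any probability density on $\mathcal S$, independently of the innovations. Let $\Pi_n$ be the closure of*

$$\Big\{\big(R_n^{p+1}(\hat\alpha-\alpha),\,R_n^{p}(\hat\lambda-\lambda)\big):\ (\hat\alpha,\hat\lambda)\text{ minimizes }\varphi_n\text{ on }\mathbb R^{p+1}\Big\}.$$

*Then $\Pi_n$ is compact with probability tending to one, and $(\theta,\Pi_n)$ converges in law to $(\theta,\Pi(\alpha,\Lambda))$ for the Hausdorff metric. Here $\Lambda$ is Haar distributed and independent of $\theta$. Almost surely, $\Pi(\alpha,\Lambda)$ is a bounded convex polytope with $0$ in its interior.*

# 4 Examples

*Light tails.* Let $\psi$ and $R_n$ be as in Section 3.3, now with any index $\gamma>0$. Suppose that $-\log\mathbb P(\varepsilon_1=k)$ is of order $\psi(k)$ as $k\to+\infty$, and at least of order $\psi(|k|)$ as $k\to-\infty$. Then [T] holds with $g(u)=(1+u)^{-3}e^{-c\psi(u)}$ for small $c>0$. The set $H(n)$ lies between two cubes with sides of order $R_n$, so $V_a(n)\asymp R_n^{p+a}$.

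*Power tails.* For $g(u)=(1+u)^{-s}$ we have $H(n)=\{k:\prod(1+k_i)\le n^{1/s}\}$. Summing over one coordinate first gives $V_0(n)\asymp n^{1/s}(\log n)^{p-1}$ and $V_1(n)\asymp n^{2/s}$.

| centred innovation | error for $\alpha_j$ | error for $\lambda$ |
|---|---|---|
| Poisson, or difference of two Poisson variables | $(\log\log n/\log n)^{p+1}$ | $(\log\log n/\log n)^{p}$ |
| negative binomial, discrete Laplace | $(\log n)^{-(p+1)}$ | $(\log n)^{-p}$ |
| discrete Gaussian | $(\log n)^{-(p+1)/2}$ | $(\log n)^{-p/2}$ |
| power tail with exponent $s>2$ | $n^{-2/s}$ | $n^{-1/s}(\log n)^{1-p}$ |

Under [T] we always have $V_0(n)=o(\sqrt n)$, so $\lambda$ cannot be estimated at the rate $n^{-1/2}$. In the last row the coefficients are estimated faster than $n^{-1/2}$ exactly when $s<4$. The difference of two i.i.d. Poisson variables, used in [5], also satisfies [R], with $\gamma=1$ and $R_n=\log n/\log\log n$.

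# 5 Proofs

By a finite covering, we may assume that $\mathcal K$ lies in a unit cube $Q$ with sides parallel to the axes. Unless stated otherwise, the constants $c,C>0$ depend only on $\mathcal K$, $Q$, $Y_0$, $\delta$, the innovation law and the data in [T].

There is $\tau>1$ such that $\|M^j\|\le C\tau^{-3j}$ on $\mathcal K$. By (1), $Y_t=MY_{t-1}+(\varepsilon_t+\lambda+r_t)e_1$ with $|r_t|\le1/2$. Hence

$$|Y_t-Z_t|\le C_0:=C(1+|Y_0|),\qquad\text{where } Z_t=\sum_{j=0}^{t-1}\varepsilon_{t-j}M^je_1. \tag{2}$$

Note that $Z_t$ does not depend on $\lambda$. By (2) and the law of large numbers, there is $C_1$ such that, almost surely, the event

$$G_n=\Big\{\sum_{t<n}|Y_t|\le C_1n\Big\} \tag{3}$$

holds for all large $n$.

Define a unit triangular matrix $L$ by $(Lx)_i=x_i-\sum_{l=1}^{p-i}\alpha_lx_{i+l}$. Exactly one sequence of $p$ integer innovations leads from $Y_0=y$ to $Y_p=x$. Uniformly on $Q$, it satisfies

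$$\varepsilon_{p+1-i}=(Lx)_i+O(1+|y|),\qquad 1\le i\le p. \tag{4}$$

Fix an integer $T\ge1+\sup_Q\sum|\alpha_l|$ and put $b_i=(T^{i-1},\dots,T,1,0,\dots,0)'$. These vectors form a basis of $\mathbb Z^p$, and

$$1\le(Lb_i)_l\le C\quad(l\le i),\qquad (Lb_i)_l=0\quad(l>i). \tag{5}$$

Finally, let $N_x(n)=\sum_{t=1}^n\mathbb 1_{Y_{t-1}=x}$ and $S_x(n)=\sum_{t=1}^n\varepsilon_t\mathbb 1_{Y_{t-1}=x}$. Expanding the squares shows that $\theta+h\in\mathcal L_n$ if and only if

$$\sum_xN_x(n)\Delta_h(x)^2\le2\sum_xS_x(n)\Delta_h(x). \tag{6}$$

**Proof of Proposition 1**

By (3), almost surely some state is visited with positive upper frequency. Transient and null recurrent states almost surely have frequency zero. So the chain enters a positive recurrent class, which in the irreducible case is $\mathbb Z^p$.

Under [T], (4) and (5) show that any given state leads to every point of $T_0b_p+\sum_i\mathbb Nb_i$ once the integer $T_0$ is large enough. This proves the uniqueness of the recurrent class and assertion 2. The ergodic theorem and (3) give $\mu(|\cdot|)\le C_1$. $\square$

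**Proof of Theorem 1**

Apply the ergodic theorem to $(Y_{t-1},\varepsilon_t)$. Almost surely, $N_x(n)/n\to\mu(x)$ and $S_x(n)/n\to0$ for every $x$, and for every finite set $F$,

$$\limsup_n\frac1n\sum_{x\notin F}(1+|x|)|S_x(n)|\le\mathbb E|\varepsilon_1|\sum_{x\notin F}(1+|x|)\mu(x).$$

Thus $\sum_x(1+|x|)|S_x(n)|=o(n)$. The right side of (6) is therefore at most $(1+|h|)\,o(n)$, uniformly in $h$.

The class $\mathcal C$ contains $p+1$ affinely independent points, so for large $n$ the left side of (6) is at least $n(c|h|^2-C)$. Hence $\mathcal L_n$ eventually lies in a fixed bounded set, and the left side of (6) is $o(n)$ uniformly on $\mathcal L_n$. Since $\Delta_h(x)$ is an integer, for each $x\in\mathcal C$ it eventually vanishes for all $\theta+h\in\mathcal L_n$.

Let $h$ be a limit point of a sequence $h_n\in\mathcal L_n-\theta$. Then $|\ell_h|\le1$ on $\mathcal C$, so $h_\alpha=0$ by Proposition 1. Moreover, $\lambda+h_\lambda$ lies in the closure of each interval $\{\lambda':\langle\alpha\cdot x+\lambda'\rangle=f(x;\theta)\}$, $x\in\mathcal C$. All these intervals contain $\lambda$, so $\lambda+h_\lambda$ lies in the closure of their intersection $I_0$. This proves the convergence.

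If $\lambda'$ is interior to $I_0$, then $\alpha\cdot x+\lambda'\notin\frac12+\mathbb Z$ for all $x\in\mathcal C$. By Proposition 1, the set $\alpha\cdot\mathcal C$ is dense modulo one in the irrational case, and equals $d^{-1}\mathbb Z$ modulo one in the rational case. The assertions on $I_0$ follow. $\square$

The proof of Theorem 2 uses five lemmas, in which [T] is assumed wherever $g$ or $V_a$ appears. Fix $\kappa$ with $2/s<\kappa<1-\delta$. The set $H(m)$ is finite, invariant under permutations, and stable under decreasing a coordinate. Also $H(1)=\{0\}$.

**Lemma 1.** *For $A,m\ge1$ and $a\in\{0,1\}$,*

$$V_a(Am)\le CA^\kappa V_a(m),\qquad \sum_{k\in\mathbb N^p\setminus H(m)}(1+|k|)^a\bar g(k)\le CV_a(m)/m .$$

**Proof of Lemma 1**

Let $u,d\in\mathbb N$, with $d=0$ or $u\ge2^{d-1}$. Then $1+\lfloor u/2^d\rfloor=\lceil(1+u)/2^d\rceil\le2^{1-d}(1+u)$. Hence $g(\lfloor u/2^d\rfloor)\ge2^{(d-1)s}g(u)$.

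Start from $k\in H(Am)$. Repeatedly halve a non-zero coordinate, rounding down, until a point $k'\in H(m)$ is first reached. Say that coordinate $i$ was halved $d_i$ times, and put $d=\sum d_i$. If $d\ge1$, the point preceding $k'$ is outside $H(m)$, and its $\bar g$-value is at least $2^{(d-1-p)s}/(Am)$. So in all cases $2^d\le2^{p+1}A^{1/s}$.

There are at most $C(1+\log A)^p$ possible vectors $(d_i)$. Given $(d_i)$ and $k'$, there are at most $2^d$ points $k$, and each has $1+|k|\le2^d(1+|k'|)$. Therefore $V_a(Am)\le C(1+\log A)^pA^{2/s}V_a(m)$, which gives the first bound.

The sum in the second bound is at most $\sum_{l\ge1}2^{1-l}V_a(2^lm)/m$, and $\kappa<1$. $\square$

Put $\nu_n(x)=\sum_{t<n}\mathbb P(|Z_t-x|\le C_0)$. By (2), $\mathbb E_\theta N_x(n)\le\nu_n(x)$, and $\nu_n$ does not depend on $\lambda$.

**Lemma 2.** *For $\theta\in\mathcal K$, $m,n\ge1$ and $a\in\{0,1\}$,*

$$\sum_{x\in\mathbb Z^p}(1+|x|)^a\min\Big(1,\frac mn\nu_n(x)\Big)\le CV_a(m).$$

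**Proof of Lemma 2**

It suffices to construct a set $\mathcal R\subset\mathbb Z^p$, independent of $t$, and events $F_t$ such that

$$\sum_{x\in\mathcal R}(1+|x|)^a\le CV_a(m),\qquad \mathbb E\big[(1+|Z_t|)^a\mathbb 1_{F_t}\big]\le CV_a(m)/m, \tag{7}$$

and such that, off $F_t$, every integer point within $C_0$ of $Z_t$ lies in $\mathcal R$. Indeed, we then bound the minimum by $1$ on $\mathcal R$ and by $m\nu_n(x)/n$ elsewhere.

*The events.* Put $d_j=\lceil\tau^j\rceil$ and, for $j<t$, $\zeta_j=\lfloor|\varepsilon_{t-j}|/d_j\rfloor$. Below, $J$ ranges over subsets of $\mathbb N$ with at most $p$ elements, and a vector indexed by $J$ is completed with zeros to a vector of length $p$. Note that $\sum_J\prod_{j\in J}d_j^{-1}<\infty$. For $k\ge1$, [T] gives

$$\mathbb P(\zeta_j=k)\le2\beta d_j\,g(d_jk)\le Cd_j^{1-s}g(k)\le Cd_j^{-1}g(k).$$

Let $F_t$ be the event that $\prod_{j\in J}g(\zeta_j)<1/m$ for some $J\subset[0,t)$. On $F_t$ we may take for $J$ the indices of the $p$ largest $\zeta_j$ (all indices if $t<p$), with zero values omitted. For this choice,

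$$|Z_t|\le C\sum_j\tau^{-3j}d_j(1+\zeta_j)\le C\big(1+\max_{j\in J}\zeta_j\big).$$

By independence,

$$\mathbb E\big[(1+|Z_t|)^a\mathbb 1_{F_t}\big]\le C\sum_J\prod_{j\in J}d_j^{-1}\sum_{k\notin H(m)}(1+|k|)^a\bar g(k).$$

Lemma 1 gives the second bound in (7).

*The set.* Let $\pi_j=(1-\tau^{-1})\tau^{-j}$, so that $\sum_j\pi_j=1$. Then $Z_t$ is in the convex hull of $0$ and the points $\pi_j^{-1}\varepsilon_{t-j}M^je_1$. By Carathéodory's theorem, it is in the convex hull of $0$ and at most $p$ of them. So for some $J$,

$$Z_t=\sum_{j\in J}u_jw_j,\qquad w_j=\pi_j^{-1}d_j^2M^je_1,\qquad |w_j|\le C,\qquad |u_j|\le|\varepsilon_{t-j}|/d_j^2 .$$

Round $u_j$ towards zero to an integer $l_j$, and remove from $J$ the indices with $l_j=0$. Then $d_j|l_j|\le\zeta_j$. Off $F_t$, the point $Z_t$ is therefore within $C$ of a sum

$$\sum_{j\in J}l_jw_j,\qquad\text{with } l\in(\mathbb Z\setminus\{0\})^J\text{ and }(d_j|l_j|)_{j\in J}\in H(m). \tag{8}$$

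Let $\mathcal R$ consist of the integer points within $C+C_0$ of such a sum, the empty sum included.

Fix $J$ and the signs of the $l_j$. The integer boxes $\prod_{j\in J}\big(d_j(|l_j|-1),\,d_j|l_j|\big]$ are disjoint and contained in $H(m)$. Each has $\prod_Jd_j$ points, all of norm at least $|l|$. The sum of $(1+|l|)^a$ over the corresponding $l$ in (8) is thus at most $V_a(m)\prod_Jd_j^{-1}$. Summing over the signs and over $J$ proves the first bound in (7). $\square$

For an integer $q\ge1$, call a state $x$ *$(q,\pi)$-accessible* if $\mathbb P_\theta(Y_q=x\mid Y_0=y)\ge\pi$ whenever $|y|\le4qC_1$.

**Lemma 3.** *If $x$ is $(q,\pi)$-accessible and $n\ge2q$, then*

$$\mathbb P_\theta\Big(G_n,\ N_x(n)\le\frac{\pi n}{16q}\Big)\le\exp\Big(-\frac{\pi n}{16q}\Big).$$

**Proof of Lemma 3**

At least $n/(2q)$ of the blocks $[iq,(i+1)q]$ lie in $[0,n-1]$. Let $W$ count those with $|Y_{iq}|\le4qC_1$, and let $W'\le N_x(n)$ count those among them with $Y_{(i+1)q}=x$. On $G_n$ we have $W\ge n/(4q)$. Since $1-\pi(1-e^{-1})\le e^{-\pi/2}$, successive conditioning gives $\mathbb E_\theta\exp(\pi W/2-W')\le1$. Markov's inequality concludes. $\square$

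The next lemma shows that, for most $\theta$, a bounded number of accessible states determine the parameter to the required precision.

**Lemma 4.** *There is $c_0>0$ with the following property. For all $m,K\ge1$ and all $\theta\in Q$ outside a set of measure at most $C/K$, there is a set $\mathcal W$ of at most $4p+2$ states, each $(p,c_0/m)$-accessible, such that*

$$\Delta_h=0\text{ on }\mathcal W\ \Longrightarrow\ \|h\|_m\le K .$$

**Proof of Lemma 4**

After rescaling $K$, it is enough to obtain $\|h\|_m\le CK$. We choose large integers $T_0,U,T_1$, in this order, independently of $m$, $K$ and $\theta\in Q$.

*Step 1: a family of accessible states.* Let $v_j=L^{-1}e_j$. Its $j$-th coordinate is 1, its later coordinates vanish, and it depends only on $\alpha_1,\dots,\alpha_{j-1}$. Let $H_j$ be the set of $k\in\mathbb N^p$ such that $T_1k\in H(m)$, $k_j=|k|$, and $(k_i)_{i\ne j}$ is non-increasing.

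The map $k\mapsto\lfloor k/T_1\rfloor$, followed by a suitable permutation, sends $H(m)$ into $H_j$. It is at most $p!\,T_1^p$-to-one, and it divides $1+|k|$ by at most $T_1$. Since also $H_j\subset H(m)$,

$$\#H_j\asymp V_0(m),\qquad\sum_{k\in H_j}(1+k_j)\asymp V_1(m). \tag{9}$$

For $k\in H_j$ and $u\in\{U,2U\}$, define

$$x_{j,u}(k)=T_0b_p+\lfloor u(1+k_j)v_j\rfloor+\sum_{i\ne j}k_ib_i,$$

where the floor is taken coordinatewise. By (5) and the ordering of the $k_i$, this point $x$ satisfies

$$T_0-C\le(Lx)_l\le C(T_0+U)(1+k_l),\qquad1\le l\le p,$$

with $C$ independent of $T_0$, $U$ and $T_1$. Fix $T_0$ so large that the innovations (4) leading to $x$ from any $|y|\le4pC_1$ are all at least $\beta$.

There are $C_2,C_3$, independent of $U$ and $T_1$, such that

$$\Big|\frac{x_{j,u}(k)}{u(1+k_j)}-v_j\Big|\le\frac{C_2}U,\qquad |w|\le C_3\max_j|w\cdot v_j|\quad(w\in\mathbb R^p). \tag{10}$$

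Fix $U\ge6pC_2C_3$. The required innovations now lie in $[\beta,C_4(1+k_l)]$, $1\le l\le p$, for some $C_4$. Fix $T_1\ge2\beta C_4$. By [T], their probabilities are at least

$$\beta^{-1}g\big(T_1\max(1,k_l)\big)\ge\beta^{-1}g(T_1)\,g(T_1k_l).$$

So $x_{j,u}(k)$ is $(p,c_0/m)$-accessible, with $c_0=(g(T_1)/\beta)^p$.

*Step 2: pairwise independence.* Let $\theta$ be uniform on $Q$, and fix $j$ and $u$. We claim that the phases $\phi_k=\alpha\cdot x_{j,u}(k)+\lambda \pmod 1$, $k\in H_j$, are uniform and pairwise independent.

The states do not depend on $\lambda$, so $\phi_k$ is uniform and independent of $\alpha$. For $k\ne k'$, let $i$ be the largest index with $k_i\ne k'_i$, and put $w=x_{j,u}(k)-x_{j,u}(k')$. The vector $w$ does not depend on $\alpha_i$: if $i\ge j$ then $v_j$ does not, and if $i<j$ the floor terms cancel. Its coordinate $w_i$ is a non-zero integer, namely $k_i-k_i'$ if $i\ne j$ and $u(k_j-k'_j)$ if $i=j$. Integrating over $\alpha_i$ shows that $\phi_k-\phi_{k'}=\alpha\cdot w$ is uniform modulo one. It is a function of $\alpha$, hence independent of $\phi_k$. This proves the claim.

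Let $F\subset H_j$, and let $\sigma_k>0$ satisfy $\sum_F\sigma_k\ge K$. By Chebyshev's inequality, outside a set of measure at most $2/K$ there are $k^+,k^-\in F$ such that, modulo one,

$$\phi_{k^+}\in(\tfrac12-\sigma_{k^+},\tfrac12),\qquad\phi_{k^-}\in(\tfrac12,\tfrac12+\sigma_{k^-}).$$

(This is immediate if some $\sigma_k\ge1$.) If $\Delta_h$ vanishes at the two states $x^\pm=x_{j,u}(k^\pm)$, then

$$\ell_h(x^+)\le\sigma_{k^+},\qquad\ell_h(x^-)\ge-\sigma_{k^-}. \tag{11}$$

*Step 3: choice of $\mathcal W$.* Let $\rho_j$ be a median of $k_j$ on $H_j$ for the weights $1+k_j$. Apply Step 2 to the following $2p+1$ families.

- For each $j$: $F'_j=\{k\in H_j:k_j\le\rho_j\}$, with $u=U$ and $\sigma_k=CK(1+k_j)/V_1(m)$.
- For each $j$: $F''_j=\{k\in H_j:k_j\ge\rho_j\}$, with $u=2U$ and the same $\sigma_k$.
- $F_0=\{k\in H_1:1+k_1\le CV_1(m)/V_0(m)\}$, with $u=U$ and $\sigma_k=CK/V_0(m)$.

For large $C$, (9) shows that $F_0$ contains at least half of $H_1$, and that $\sum\sigma_k\ge K$ in each family. Let $\mathcal W$ consist of the resulting states $x^\pm$.

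Suppose that $\Delta_h=0$ on $\mathcal W$. Replacing $h$ by $-h$ only exchanges the roles of $x^+$ and $x^-$ in (11), so we may assume $h_\lambda\ge0$. Put $\omega=CK/V_1(m)+pC_2|h_\alpha|/U$. Take the first inequality of (11) for $F_j'$ and the second for $F_j''$, and divide each by its value of $u(1+k_j)$. Calling these values $z'$ and $z''$, we get from (10)

$$h_\alpha\cdot v_j+h_\lambda/z'\le\omega,\qquad h_\alpha\cdot v_j+h_\lambda/z''\ge-\omega,\qquad z''\ge2z' .$$

Hence $h_\lambda/z''\le h_\lambda(1/z'-1/z'')\le2\omega$, and so $|h_\alpha\cdot v_j|\le3\omega$ for every $j$. By (10) and the choice of $U$, $|h_\alpha|\le CK/V_1(m)+|h_\alpha|/2$. Thus $|h_\alpha|\le CK/V_1(m)$.

The two states coming from $F_0$ have norm at most $CV_1(m)/V_0(m)$. For them, (11) now gives $|h_\lambda|\le CK/V_0(m)$. $\square$

It remains to control the noise. Put

$$\Gamma_x(n)=\max_{t\le n}|S_x(t)|\,\mathbb 1_{|S_x(t)|>N_x(t)/4}.$$

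We have $\Delta_h^2\ge|\Delta_h|$, and $|S_x(t)|\le N_x(t)/4+\Gamma_x(n)$ for $t\le n$. So (6) gives

$$\sum_x|\Delta_h(x)|N_x(t)\le4\sum_x|\Delta_h(x)|\Gamma_x(n)\qquad(\theta+h\in\mathcal L_t,\ t\le n). \tag{12}$$

For $m\ge1$ and $K>0$, define

$$\rho(x)=K\Big(\frac{p|x|}{V_1(m)}+\frac1{V_0(m)}\Big),\qquad D_{m,K}(x)=\langle\alpha\cdot x+\lambda+\rho(x)\rangle-\langle\alpha\cdot x+\lambda-\rho(x)\rangle .$$

Then $|\Delta_h|\le D_{m,K}$ whenever $\|h\|_m\le K$. Over any interval of length one,

$$\int D_{m,K}(x)\,d\lambda=2\rho(x). \tag{13}$$

**Lemma 5.** *Fix $c>0$. If $n$ is a power of two and $n=Am$ with $A,m\ge1$, then*

$$\int_{\mathcal K}\mathbb P_\theta\Big(\sum_xD_{m,K}(x)\Gamma_x(n)\ge cA\Big)d\theta\le CKA^{-\delta},$$

*where $C$ also depends on $c$.*

**Proof of Lemma 5**

Let $S^*_{x,l}=\max\{|S_x(t)|:t\le n,\ N_x(t)\le2^l\}$. The count $N_x(t)$ is known at time $t-1$, so $\sum_t\varepsilon_t\mathbb 1_{Y_{t-1}=x,\,N_x(t)\le2^l}$ is a martingale. If $1<r\le2$ and $\mathbb E|\varepsilon_1|^r<\infty$, the Burkholder–Davis–Gundy inequality and the subadditivity of $u^{r/2}$ give

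$$\mathbb E_\theta(S^*_{x,l})^r\le C\,\mathbb E_\theta\min(N_x(n),2^l)\le C\min(\nu_n(x),2^l). \tag{14}$$

Take $r=1+\delta$. This is allowed because $r<2-2/s<s-1$.

If $\Gamma_x(n)>0$, consider a time $t$ at which it is attained, and the $l\ge0$ with $2^{l-1}<N_x(t)\le2^l$. Then $2^l\le n$ and $2^l/8<\Gamma_x(n)\le S^*_{x,l}$. Consequently

$$\min(\Gamma_x(n),A)\le\sum_{2^l\le n}\min(2^l,A)\,\big(8S^*_{x,l}/2^l\big)^r .$$

Multiply by $D_{m,K}(x)$, take expectations and use (14). Integrate in $\lambda$ by (13), and sum over $x$ by Lemma 2 with $n2^{-l}$ in place of $m$. With Lemma 1, this yields

$$\begin{aligned}\int_{\mathcal K}\mathbb E_\theta\sum_xD_{m,K}(x)\min(\Gamma_x(n),A)\,d\theta&\le CK\sum_{2^l\le n}\min(2^l,A)\,2^{-l\delta}\sum_{a=0}^1\frac{V_a(n2^{-l})}{V_a(m)}\\&\le CK\Big(\sum_{2^l\le A}2^{l(1-\delta)}(A2^{-l})^\kappa+A\sum_{2^l>A}2^{-l\delta}\Big).\end{aligned}$$

Since $\kappa<1-\delta$, this is at most $CKA^{1-\delta}$. The $D_{m,K}(x)$ are non-negative integers, so

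$$\min\Big(\sum_xD_{m,K}(x)\Gamma_x(n),A\Big)\le\sum_xD_{m,K}(x)\min(\Gamma_x(n),A).$$

Markov's inequality completes the proof. $\square$

**Proof of Theorem 2**

*Assertion 1.* Let $n=2^u\ge2p$. For $0\le i\le u$, put

$$m_i=n2^{-i},\qquad K_i=2^{i\delta/2},\qquad\mathcal B_i=\{h:\|h\|_{m_i}\le K_i\}.$$

These sets increase with $i$, and $\mathcal B_u=\{|h_\alpha|+|h_\lambda|\le n^{\delta/2}\}$. Let $\Omega_n$ be the event that, for all $t\ge n$, $G_t$ holds and $\mathcal L_t\subset\theta+\mathcal B_u$. By (3) and Theorem 1, $\Omega_n$ increases to an almost sure event for every $\theta\in\mathcal K$. We shall prove that

$$\int_{\mathcal K}\mathbb P_\theta\Big(\Omega_n,\ \sup_{t\ge n}\sup_{\vartheta\in\mathcal L_t}\|\vartheta-\theta\|_n>z\Big)d\theta\le Cz^{-\delta/2}\qquad(z\ge1). \tag{15}$$

By Lemma 1, $\|h\|_n\le C2^{i(\kappa+\delta/2)}\le C2^i$ on $\mathcal B_i$. So it suffices, for $0\le i_0<u$, to bound by $C2^{-i_0\delta/2}$ the integrated probability that $\Omega_n$ holds and that $\theta+h\in\mathcal L_t$ for some $t\ge n$ and $h\notin\mathcal B_{i_0}$.

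On that event, choose $i\in[i_0,u)$ and $j\ge0$ such that $h\in\mathcal B_{i+1}\setminus\mathcal B_i$ and $2^jn\le t<2^{j+1}n$. Apply Lemma 4 with $(m_i,K_i)$, and put $c_1=c_0/(16p)$. One of three cases occurs.

(a) The parameter $\theta$ is exceptional in Lemma 4. These $\theta$ have measure at most $C2^{-i\delta/2}$.

(b) Some $x\in\mathcal W$ has $N_x(2^jn)\le c_12^{i+j}$. By Lemma 3, this happens on $\Omega_n$ with probability at most $(4p+2)\exp(-c_12^{i+j})$.

(c) Neither (a) nor (b) holds. Since $h\notin\mathcal B_i$, we have $\Delta_h(x)\ne0$ for some $x\in\mathcal W$. Then (12) gives

$$\sum_xD_{m_{i+1},K_{i+1}}(x)\,\Gamma_x(2^{j+1}n)\ge c_12^{i+j}/4 .$$

By Lemma 5 with $A=2^{i+j+2}$, this has integrated probability at most $C2^{i\delta/2}2^{-(i+j)\delta}$.

Sum (a) over $i\ge i_0$, and sum (b) and (c) over $i\ge i_0$ and $j\ge0$. This proves (15). Since $\|\cdot\|_t\le C\|\cdot\|_n$ for $n\le t<2n$, assertion 1 follows by dominated convergence.

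*Assertion 2.* Let $n_l$ be the smallest power of two with $n_l\ge2p$ and $V_0(n_l)V_1(n_l)\ge2^l$. Apply (15) with $n=n_l$ and $z=l^{4/\delta}$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\theta\in\mathcal K$, almost surely,

$$\sup_{t\ge n_l}\sup_{\vartheta\in\mathcal L_t}\|\vartheta-\theta\|_{n_l}\le l^{4/\delta}\quad\text{for all large }l .$$

Let $n_l\le t<n_{l+1}$. The minimality of $n_{l+1}$ and Lemma 1 give $V_0(t)V_1(t)\le C2^l$. Both factors are non-decreasing, so $\|\cdot\|_t\le C\|\cdot\|_{n_l}$. Also $2^l\le V_1(t)^2$, so $l\le C\log V_1(t)$. Covering $\mathcal S$ by countably many compact sets proves the assertion.

*Assertion 3.* Drive the chains with parameters $\theta$ and $\theta+h$ by the same innovations. They agree up to time $n$ unless the first one visits, before time $n$, a state where $\Delta_h\ne0$. Write $\mathbb P^n_\theta$ for the law of $(X_1,\dots,X_n)$. By (13) and Lemma 2 with $m=n$,

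$$\int_{\mathcal K}d_{TV}(\mathbb P^n_\theta,\mathbb P^n_{\theta+h})\,d\theta\le\int_{\mathcal K}\sum_x\min(1,\nu_n(x))\,|\Delta_h(x)|\,d\theta\le C\|h\|_n. \tag{16}$$

We may assume $\eta\le1$. Fix a coordinate $\theta_i$, and let $v=V_1(n)$ if $i\le p$ and $v=V_0(n)$ if $i=p+1$. Let $I=\int_{\mathcal K}\mathbb P_\theta(v|\xi_n-\theta_i|\le\eta)\,d\theta$ and $q=\lceil\eta^{-1/2}\rceil$. For $1\le l\le q$, use (16) with $h=-3l\eta e_i/v$ and change variables:

$$I\le\int_{\mathcal K'}\mathbb P_\theta\big(|v(\xi_n-\theta_i)-3l\eta|\le\eta\big)\,d\theta+Cq\eta,$$

where $\mathcal K'$ is the closed 6-neighbourhood of $\mathcal K$. For fixed $\theta$, these $q$ events are disjoint. Averaging over $l$ gives $I\le C/q+Cq\eta\le C\sqrt\eta$. $\square$

**Proof of Theorem 3**

Write $R=R_n$ and $B=B_\alpha$. Then $R\to\infty$ and $R=n^{o(1)}$. For $c>0$, let

$$\mathcal P_n(c)=\{\theta+h:\ \Delta_h=0\text{ on }cRB\cap\mathbb Z^p\}.$$

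*Step 1: reduction to a problem without noise.* Fix $\theta\in\mathcal S$ and $0<\eta<1/2$; in this step constants may depend on both. We show that, with probability tending to one,

$$Y_0,\dots,Y_{n-1}\in(1+\eta)RB\qquad\text{and}\qquad\mathcal L_n\subset\mathcal P_n(1-\eta). \tag{17}$$

By regular variation and monotonicity of $\psi$, uniformly for $|k|\le2R$,

$$\mathbb P(\varepsilon_1=k)=n^{-|k/R|^\gamma+o(1)}. \tag{18}$$

Also $\mathbb P(|\varepsilon_1|>2R)\le Ce^{-3\psi(2R)/4}=o(1/n)$. So we may suppose that $\max_{t\le n}|\varepsilon_t|\le2R$ in proving the first half of (17).

For a large fixed $q\ge p$, the terms $j\ge q$ of $Z_t$ then have their sum in $(\eta/3)RB$. There are $n^{o(1)}$ integer sequences of length at most $q$ bounded by $2R$. By (18), each one with $\ell^\gamma$-norm above $(1+\eta/3)R$ has probability at most $n^{-1-\eta/3+o(1)}$. A union bound over $t$, together with (2), proves the first half of (17).

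Now let $x\in(1-\eta)RB\cap\mathbb Z^p$. Truncate a series representing $x$, and expand the remainder in the basis $(M^je_1)_{j<p}$. If $q$ is large enough, independently of $x$ and $n$, this gives

$$x=\sum_{j<q}u_jM^je_1,\qquad\|u\|_{\ell^\gamma}\le(1-\eta/2)R .$$

Start from $|y|\le4qC_1$. Take $\varepsilon_{q-j}=\lfloor u_j\rfloor$ for $p\le j<q$, and choose the last $p$ innovations so that $Y_q=x$. By (2), these also satisfy $\varepsilon_{q-j}=u_j+O(1)$. By (18), $x$ is $(q,n^{-1+\eta/3})$-accessible for large $n$, uniformly in $x$. There are $n^{o(1)}$ such states. By Lemma 3, with probability tending to one, all of them have $N_x(n)\ge cn^{\eta/3}$.

On the other hand, (6) and the Cauchy–Schwarz inequality give, for $\theta+h\in\mathcal L_n$,

$$\sum_xN_x(n)\Delta_h(x)^2\le4\sum_x\frac{S_x(n)^2}{N_x(n)},$$

with $0/0=0$. By (14) with $r=2$, each ratio on the right has expectation at most $\sum_{2^l<2n}2^{1-l}\,\mathbb E_\theta(S^*_{x,l})^2\le C\log n$. When the first half of (17) holds, only the $n^{o(1)}$ states of $(1+\eta)RB$ contribute. So the right side is at most $n^{\eta/4}$ with probability tending to one. This forces $\Delta_h=0$ on $(1-\eta)RB\cap\mathbb Z^p$, and proves (17). By dominated convergence, (17) also holds with probability tending to one when $\theta$ is random.

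*Step 2: the lattice.* Consider the affine lattice

$$\Lambda_n=\Big\{\big(x/R,\ R^p(\alpha\cdot x+\lambda+\tfrac12+k)\big):x\in\mathbb Z^p,\ k\in\mathbb Z\Big\}.$$

We use the following equidistribution theorem (see [8, Section 1 and Theorem 1.2]). If $\alpha$ has a density on $\mathbb R^p$, then as $R\to\infty$ the lattice $\{(x/R,R^p(\alpha\cdot x+k)):x\in\mathbb Z^p,k\in\mathbb Z\}$ converges in law to the invariant probability measure on lattices of covolume one.

The translates of a lattice form a compact torus, so $(\Lambda_n)$ is tight. Replacing $\lambda$ by $\lambda+wR^{-p}$ translates $\Lambda_n$ by $we_{p+1}$, and changes the law of $\theta$ by $o(1)$ in total variation. Hence every limit law is invariant under vertical translations.

For almost every lattice, no non-zero dual vector is orthogonal to $e_{p+1}$. By the Kronecker–Weyl theorem, the vertical flow on its torus is then uniquely ergodic, and all its half-orbits are dense. Every limit law is therefore the Haar law. This holds for every density of $\theta$, so $(\theta,\Lambda_n)$ converges in law to the independent pair $(\theta,\Lambda)$.

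*Step 3: continuity.* Define $\Pi^\eta(\alpha,\Lambda)$ in the same way as $\Pi(\alpha,\Lambda)$, with $(1-\eta)B$ in place of $B$. Let $O_\eta$ be the interior of the set of pairs $(\alpha,\Lambda)$ such that

$$z\,(z+\ell_h(x))>0\quad\text{for all }h\in\Pi^\eta(\alpha,\Lambda)\text{ and all }(x,z)\in\Lambda\text{ with }x\in(1+\eta)B\setminus(1-\eta)B. \tag{19}$$

We claim that almost every $(\alpha,\Lambda)$ is a continuity point of $\Pi$ and lies in $O_\eta$ for all small $\eta$.

Since the translation is uniform, $\Lambda$ almost surely has no point with $z=0$ or $x\in\partial B$. By the density of half-orbits, it has points of both signs of $z$ above every non-empty open subset of $\mathbb R^p$. Choose $p+1$ points with $z>0$ whose projections lie in the interior of $B/2$ and span a simplex with $0$ in its interior. Choose $p+1$ such points with $z<0$ as well. Their constraints bound $\ell_h$ from below and from above near $0$, and so they bound $h$. This bound holds for $\Pi$ and all $\Pi^\eta$, uniformly on a neighbourhood of $(\alpha,\Lambda)$.

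It follows that, for some $z_0$, all constraints with $x\in2B$ and $|z|\ge z_0$ hold strictly for the $h$ so bounded, throughout this neighbourhood. We take $z_0$ larger than the heights $|z|$ of the chosen points, and different from every height in $\Lambda$. The remaining points are finite in number, move continuously, and stay away from $\partial B\times\mathbb R$ and from $\{z=0\}$. This gives (19) near $(\alpha,\Lambda)$ for small $\eta$. It also shows that $\Pi$ is locally a bounded polytope, defined by finitely many continuously varying inequalities which are strict at $h=0$. Such a polytope varies continuously in the Hausdorff metric. This proves the claim and the last assertion of the theorem.

*Step 4: conclusion.* Almost surely $\Lambda_n$ has no point with $z=0$. Put $h^*=(R^{p+1}h_\alpha,R^ph_\lambda)$. If $\Delta_h(x)=0$, then $h^*$ satisfies the constraints of all points of $\Lambda_n$ above $x/R$. Conversely, if it satisfies them strictly, then $\Delta_h(x)=0$. Hence the closure of $\{h^*:\theta+h\in\mathcal P_n(1)\}$ is $\Pi(\alpha,\Lambda_n)$. For the same reason, $(\alpha,\Lambda_n)\in O_\eta$ implies

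$$\mathcal P_n(1-\eta)=\mathcal P_n(1)=\mathcal P_n(1+\eta).$$

If (17) holds too, then $\varphi_n$ equals $\varphi_n(\theta)$ on this set and is larger outside it. In that case $\Pi_n=\Pi(\alpha,\Lambda_n)$. Since $O_\eta$ is open, Steps 1 and 2 give

$$\liminf_n\mathbb P\big(\Pi_n=\Pi(\alpha,\Lambda_n)\big)\ge\mathbb P\big((\alpha,\Lambda)\in O_\eta\big).$$

By Step 3, the right side tends to 1 as $\eta\to0$. The continuous mapping theorem completes the proof. $\square$
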